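# Proximity from One Parabola: A Short Proof That the Kalman-Tuned Normalizer Stays Near Batch Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

A normalizer that tracks its statistics with a Kalman-motivated gain cannot stray far from batch normalization (BN). The main theorem of *Normalization as Control* (Anonymous, 2027) makes this precise through two update identities, a two-regime estimate, a uniform cap and a refined cap. We derive all three bounds from one quadratic inequality. First, the two-regime estimate is exactly the departure that the gain rule would produce with its memory erased. Second, one multiplication puts the squared departure under a parabola in the gain, whose coefficients do not involve the current batch. Both caps are read off from that parabola, with no case split and no optimization over the innovation. The hypotheses and constants are unchanged. Since the inequality is an equality whenever the gain is unclipped, it also gives the exact worst case.

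## 1 Introduction

BN normalizes each channel by the mean and variance of the current batch (Ioffe & Szegedy, 2015). Anonymous (2027) places it in a family of trackers, which keep a shift and a log-scale and move both toward each batch's solution. The gain compares an assumed noise $r$ with a running average, at rate $\beta$, of squared innovations. Theorem 8 of that paper, the result announced in its abstract, shows that a tracker whose mean is tracked stays within $\sqrt{r/\beta}$ of BN's log-scale on every input.

The theorem is explained there through two regimes: when the innovation is small there is little error to retain, and when it is large the gain is nearly one. A proof along these lines treats the departure as a function of the innovation. It bounds each regime and balances the two bounds. For the refined cap it starts again from a different lower bound on the running average and maximizes a rational function.

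This note treats the departure as a function of the gain. Let $g$ be one minus the gain, $d$ the departure, and $P$ the part of the running average inherited from earlier batches. Then

$$\beta d^2\le g\,(r-Pg).$$

At $P=0$ the right side is at most $r$, which gives the uniform cap. For $P>0$ it is at most $r^2/(4P)$, which gives the refined cap. Section 2 defines the tracker, and Section 3 contains the whole proof, which uses no outside result. Section 4 shows that the inequality loses nothing.

## 2 The tracker and its gain

We recall the definitions of Anonymous (2027) in the setting of the theorem: no smoothing ($\rho=1$) and a common gain for shift and scale ($\alpha_\mu=\alpha_t$). A layer has $C$ channels, whose index we usually omit. In each channel, batch $t$ has mean $m_t$ and variance $v_t$, with $v_t+\epsilon>0$. BN's shift is $m_t$ and its log-scale is $\hat s_t=-\frac12\log(v_t+\epsilon)$.

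Given the state $(\mu_{t-1},s_{t-1})$, define the mean mismatch, the innovation and its channel RMS by

$$\delta_t=m_t-\mu_{t-1},\qquad \nu_t=s_{t-1}+\tfrac12\log(v_t+\delta_t^2+\epsilon),\qquad \bar\nu_t=\Big(\tfrac1C\textstyle\sum_c\nu_{t,c}^2\Big)^{1/2}. \tag{1}$$

Fix $r>0$ (written $r_n$ in the source), $\beta\in(0,1]$ and $\alpha_{\min}\in[0,1]$. We read $r/0$ as $+\infty$. Starting from $\hat S_0=r$, the layer computes one gain for all channels:

$$\hat S_t=(1-\beta)\hat S_{t-1}+\beta\bar\nu_t^2,\qquad \alpha_t=\mathrm{clip}\big(1-r/\hat S_t,\ \alpha_{\min},\ 1\big). \tag{2}$$

It then updates each channel:

$$\mu_t=\mu_{t-1}+\alpha_t\delta_t,\qquad q_t=e^{2s_{t-1}}\big(v_t+(m_t-\mu_t)^2+\epsilon\big),\qquad s_t=s_{t-1}-\tfrac{\alpha_t}{2}\log q_t. \tag{3}$$

In words, (1) measures how badly the old state fits the batch, (2) turns that misfit into a gain, and (3) applies the correction. At $\alpha_t=1$ the new state is BN's.

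## 3 Proximity from one parabola

**The retained fraction.** Fix a step $t$ and write $x=\bar\nu_t$. For $P\ge0$ let

$$g(P)=\min\Big\{1-\alpha_{\min},\ \frac{r}{P+\beta x^2}\Big\}.$$

This function is nonincreasing and takes values in $[0,1]$. Rule (2) says exactly that

$$1-\alpha_t=g(P_t),\qquad\text{where } P_t=(1-\beta)\hat S_{t-1}\ge0 .$$

Thus $g(P)$ is the fraction of the error that the tracker would retain if its memory were $P$.

**Lemma 1 (The parabola).** For every $P\ge0$, the value $g=g(P)$ satisfies

$$\beta\,(gx)^2\le g\,(r-Pg). \tag{4}$$

*Proof.* By definition $g\cdot(P+\beta x^2)\le r$. Multiply by $g$. □

**Theorem 2 (Proximity to BN; Theorem 8 of Anonymous, 2027).** For every input sequence and every step of (1)–(3), the following hold.

(a) In each channel, $\mu_t-m_t=-(1-\alpha_t)\delta_t$ and

$$s_t-\hat s_t=(1-\alpha_t)(s_{t-1}-\hat s_t)-\frac{\alpha_t}{2}\log\Big(1+\frac{(1-\alpha_t)^2\delta_t^2}{v_t+\epsilon}\Big).$$

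(b) We have

$$(1-\alpha_t)\bar\nu_t\ \le\ \min\Big\{(1-\alpha_{\min})\bar\nu_t,\ \frac{r}{\beta\bar\nu_t}\Big\}\ \le\ \sqrt{r/\beta}.$$

If the mean is tracked, meaning $\delta_t=0$ in every channel, the left side equals the channel RMS of $s_t-\hat s_t$.

(c) If $\hat S_{t-1}\ge r$ (and $\beta<1$, so that the bound is finite), then

$$(1-\alpha_t)\bar\nu_t\le\frac{\sqrt r}{2\sqrt{\beta(1-\beta)}}.$$

The condition $\hat S_{t-1}\ge r$ holds at $t=1$ and after any step whose unclipped gain was nonnegative.

*Proof.* (a) The first equation of (3) gives $m_t-\mu_t=(1-\alpha_t)\delta_t$. Factoring $v_t+\epsilon=e^{-2\hat s_t}$ out of the second gives

$$\tfrac12\log q_t=s_{t-1}-\hat s_t+\tfrac12\log\big(1+(1-\alpha_t)^2\delta_t^2/(v_t+\epsilon)\big).$$

Substitute this into the third.

(b) The claimed chain reads

$$g(P_t)\,x\ \le\ g(0)\,x\ \le\ \sqrt{r/\beta}.$$

The first inequality holds because $g$ is nonincreasing. The second is (4) at $P=0$, since $g(0)\le1$. If $\delta_t=0$, then (1) and (a) give $s_t-\hat s_t=(1-\alpha_t)\nu_t$ in every channel, and we take the RMS.

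(c) The right side of (4) at $P=P_t$ is at most $r^2/(4P_t)$, because $(r-2P_tg)^2\ge0$. Since $P_t\ge(1-\beta)r$, we get

$$\beta\,\big(g(P_t)\,x\big)^2\le\frac{r}{4(1-\beta)}.$$

Finally, $\hat S_0=r$, and $1-r/\hat S_{t-1}\ge0$ is equivalent to $\hat S_{t-1}\ge r$. □

In plain terms, memory can only pull the tracker toward BN. The minimum in (b) is the departure of a tracker that has none, so its two branches never need separate treatment. With memory, the term $-Pg^2$ bends the right side of (4) downward, and (c) is the height of its vertex. That bound improves on (b) exactly when $\beta<3/4$.

**Other noise models.** The inequalities were proved at a single step, and they used nothing about the past except $\hat S_{t-1}$. They therefore hold with any positive per-step noise $r_t$ in place of $r$, including one estimated from the current batch. The hypothesis of (c) then reads $\hat S_{t-1}\ge r_t$. This covers the calibrated tracker of the source paper as well.

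## 4 The parabola is exact

Inequality (4) is an equality whenever the clip is inactive. Maximizing its right side therefore gives the true worst case, a supplement that Theorem 2 does not need (proof in Appendix A).

**Proposition 3 (Worst-case departure).** Let $\beta<1$ and $G=1-\alpha_{\min}>0$. Allow any batch statistics $m_t\in\mathbb R$ and $v_t\ge0$ with $v_t+\epsilon>0$, and suppose $e^{-2s_0}\ge\epsilon$ in every channel. After any history, the largest channel-RMS log-scale departure at step $t$, over batches with $\delta_t=0$, is

$$\sqrt{g_\star(r-P_t\,g_\star)/\beta},\qquad g_\star=\min\{G,\ r/(2P_t)\}. \tag{5}$$

In particular:

(i) if $2(1-\beta)G\ge1$, the bound in Theorem 2(c) is attained at the first step;

(ii) the supremum of (5) over all histories and steps is $\sqrt{Gr/\beta}$.

At the source paper's defaults, $\beta=\alpha_{\min}=0.05$, the refined cap of about $2.29\sqrt r$ thus cannot be lowered. The uniform cap $\sqrt{20r}$ can be lowered to $\sqrt{19r}$ and no further.

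## 5 Related work

**Tracking normalizers.** The tracker, its gain rule and the statement of Theorem 2 are due to Anonymous (2027), the closest earlier work. Part (a) is a direct substitution, for which we claim no novelty. Tuning a Kalman gain from observed innovations goes back at least to Mehra (1970).

**Self-normalized updates.** The underlying reason for the cap is familiar from adaptive optimization: a running second moment that includes the current term controls that term. This is why Adam's steps are bounded (Kingma & Ba, 2015; see Dereich et al., 2025, Lemma 2.3, for a general form).

**Shrinkage.** With no memory, no gain floor and a tracked mean, the scale update shrinks $\hat s_t$ toward $s_{t-1}$ by the factor $(1-Cr/\|\hat s_t-s_{t-1}\|^2)_+$. This is the positive-part James–Stein rule (James & Stein, 1961; Baranchik, 1964), with $C$ in place of $C-2$. The comparison with $g(0)$ is a comparison with a floored version of that rule.

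## 6 Limitations and conclusion

**Limitations.** The theorem is elementary and the two-regime route is also short, so the saving is modest: one inequality replaces separate estimates and two optimizations over the innovation. The source paper defers its proofs to an appendix that was not available to us, and we know of no other proof. Our comparison is therefore with the route indicated by its statement and main text, and we cannot confirm it against that appendix line by line. As in the original, the bounds describe the log-scale departure only when the mean is tracked.

**Conclusion.** Every bound in the proximity theorem follows from the monotonicity of $g$ and the inequality $\beta d^2\le g(r-Pg)$. The same inequality determines the best constants.

## References

Anonymous. Normalization as control: Batch normalization is the deadbeat corner of a Kalman-tuned family. Under review at the International Conference on Learning Representations (ICLR), 2027.

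Alvin J. Baranchik. Multiple regression and estimation of the mean of a multivariate normal distribution. Technical Report 51, Department of Statistics, Stanford University, 1964.

Steffen Dereich, Robin Graeber, Arnulf Jentzen, and Adrian Riekert. Asymptotic stability properties and a priori bounds for Adam and other gradient descent optimization methods. arXiv preprint arXiv:2509.10476, 2025.

Sergey Ioffe and Christian Szegedy. Batch Normalization: Accelerating deep network training by reducing internal covariate shift. In International Conference on Machine Learning (ICML), pp. 448–456, 2015.

W. James and Charles Stein. Estimation with quadratic loss. In Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability, volume 1, pp. 361–379, 1961.

Diederik P. Kingma and Jimmy Ba. Adam: A method for stochastic optimization. In International Conference on Learning Representations (ICLR), 2015.

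Raman K. Mehra. On the identification of variances and adaptive Kalman filtering. IEEE Transactions on Automatic Control, 15(2):175–184, 1970.

## A Proof of Proposition 3

**Upper bound.** Since $\beta<1$ and $\hat S_0>0$, we have $P_t>0$. On $[0,G]$ the parabola $g\mapsto g(r-P_tg)$ is largest at $g_\star$. Lemma 1 and Theorem 2(b) then bound the departure by (5).

**Attainment.** By (3), $s_t$ is a convex combination of $s_{t-1}$ and $-\frac12\log(v_t+(m_t-\mu_t)^2+\epsilon)$. Hence $e^{-2s_t}\ge\epsilon$ at every step, by induction. For any $x\ge0$, the statistics

$$m_t=\mu_{t-1},\qquad v_t=e^{2(x-s_{t-1})}-\epsilon\ \ge0$$

are therefore admissible, and they give $\delta_t=0$ and $\nu_t=x$ in every channel. Choose $x$ so that $\beta x^2=r/g_\star-P_t$, which is positive because $g_\star\le r/(2P_t)$. Then $r/\hat S_t=g_\star\le G$, so $1-\alpha_t=g_\star$, and the departure $g_\star x$ equals (5).

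**Part (i).** At $t=1$ we have $P_1=(1-\beta)r$, and the hypothesis gives $g_\star=1/(2(1-\beta))$. The square of (5) is then $r/(4\beta(1-\beta))$.

**Part (ii).** The value (5) never exceeds $\sqrt{Gr/\beta}$. Conversely, use the batches above with $x=0$ for the first $t-1$ steps. Then $P_t=(1-\beta)^tr\to0$, so $g_\star=G$ for large $t$, and (5) tends to $\sqrt{Gr/\beta}$. □
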